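\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\pvc}[1]{#1^{\text{\tiny PVC}}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\edges}{\mathcal{E}_2^d}
\newcommand{\Prob}{\mathbb{P}}

\title{A short proof of the stochastic interpretations of the simplifying assumption in vine copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kurz and Spanhel characterized the simplifying assumption for a regular vine copula by two families of independence statements.
One concerns conditional and the other partial probability integral transforms.
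Their proof treats the two implications between the families separately, and both rest on a uniqueness lemma from an earlier paper.
We show that neither the separation nor the lemma is needed.
Under either family, one and the same induction shows that the two kinds of transforms coincide.
The induction uses a single elementary identity, which we prove.
It also shows that, if the assumption is false, both families first fail in the same tree and at the same edges.
\end{abstract}

\section{Introduction}

A vine copula \cite{Joe1996,Bedford2001,Aas2009} decomposes a multivariate copula into bivariate conditional copulas.
The simplifying assumption \cite{HobakHaff2010} requires that none of these changes with the value of its conditioning vector; see Nagler \cite{Nagler2024} for a review.
Kurz and Spanhel \cite[Theorem~1]{Kurz2022} gave two equivalent formulations.
The first asks that, at every edge of the vine, the pair of conditional probability integral transforms (CPITs) be independent of the conditioning vector.
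The second asks the same of the pair of partial probability integral transforms (PPITs).
PPITs are computed from bivariate copulas alone, so the second formulation can be tested in high dimensions.

The proof in \cite[Appendix~A.1]{Kurz2022}, the only one we know of, has two ingredients.
One is the recursion of Joe \cite{Joe1996} for conditional distribution functions.
The other is Lemma~3.1 of Spanhel and Kurz \cite{Spanhel2019}, by which a PPIT that is independent of its conditioning vector equals the corresponding CPIT.
That lemma is proved by inverting the nested composition of copula derivatives that defines the PPIT.
It gives the implication from PPITs to CPITs.
The converse is proved by an induction over the trees that uses both ingredients at every step.

We prove the full theorem without the second ingredient.
The idea is to take as induction hypothesis the \emph{equality} of PPITs and CPITs instead of an independence statement.
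Wherever the transforms are equal, the two formulations say the same thing, and what they say carries the equality to the next tree.
The argument therefore does not need to know which formulation was assumed, and it yields both implications at once.
Nothing has to be shown about PPITs that might differ from CPITs.

The induction over the trees and the calculation in its step are adapted from \cite{Kurz2022}.
Our only lemma is Joe's recursion for a constant conditional copula.
We derive it from the fact that a variable can be recovered from its CPIT and the conditioning vector, a property stressed by Patra, Sen and Sz\'ekely \cite{Patra2016}.
Our contribution is the observation that this step alone proves both directions.
The limit distributions of the test statistics in \cite{Kurz2022} are separate results and are not treated here.

Section~\ref{secStatement} gives the definitions and the theorem.
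Section~\ref{secFirst} draws a consequence for hierarchical testing, and Section~\ref{secConclusion} concludes.
The Appendix contains the proofs.

We use the notation of \cite{Kurz2022} and keep its convention that the random vectors under consideration are absolutely continuous.
Densities need not be positive.
The vector $U_{1:d}$ has uniform margins, and $U_D:=(U_k)_{k\in D}$.
The symbol $\perp$ stands for independence and $\partial_2$ for the derivative in the second argument.
Conditional distribution functions are regular versions, and equalities between random variables hold almost surely.

\section{Probability integral transforms and the simplifying assumption}\label{secStatement}

We recall the objects that appear in the theorem.
Let $A$ and $B$ be random variables and $\Z$ a random vector.

\begin{definition}[CPIT and conditional copula -- Rosenblatt \cite{Rosenblatt1952}, Patton \cite{Patton2006}]\label{defCpit}
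The CPIT of $A$ with respect to $\Z$ is the uniform random variable $U_{A|\Z}:=F_{A|\Z}(A|\Z)$.
The conditional copula $C_{A,B;\Z}(\cdot,\cdot\,;\z)$ is the distribution function of $(U_{A|\Z},U_{B|\Z})$ given $\Z=\z$.
For components of $U_{1:d}$ we write only the indices, as in $U_{l|D}$ and $C_{h,i;D}$.
\end{definition}

If the distribution function of a pair $(V,W)$ is a copula $C$ with density $c$, then $\partial_2C(v,w)$ and $F_{V|W}(v|w)$ both equal $\int_0^v c(s,w)\,ds$ almost everywhere.
Hence, as noted in \cite{Spanhel2019},
\begin{equation}\label{eqH}
\partial_2C(V,W)=U_{V|W}.
\end{equation}

\begin{definition}[R-vine -- Bedford and Cooke \cite{Bedford2001}]
An R-vine on $d$ elements consists of trees $T_j=(N_j,E_j)$, $1\le j\le d-1$, with $N_1=\{1,\ldots,d\}$ and $N_j=E_{j-1}$ for $j\ge2$.
For $j\geq 2$, adjacent nodes of $T_j$ are required to have a common endpoint in $T_{j-1}$.
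Put $\mathcal U_k:=\{k\}$ for $k\in N_1$ and $\mathcal U_e:=\mathcal U_a\cup\mathcal U_b$ for an edge $e=\{a,b\}$.
The conditioning set $D_e$ and the conditioned indices $h_e,i_e$ of $e$ are given by
\[
D_e:=\mathcal U_a\cap\mathcal U_b,\qquad
\{h_e\}:=\mathcal U_a\setminus D_e,\qquad
\{i_e\}:=\mathcal U_b\setminus D_e.
\]
For $e\in E_j$ the set $D_e$ has $j-1$ elements. We write $\edges:=E_2\cup\dots\cup E_{d-1}$.
\end{definition}

\begin{assumption}[The simplifying assumption -- Hob{\ae}k Haff, Aas and Frigessi \cite{HobakHaff2010}]\label{assSA}
For every $e\in\edges$, the density of $C_{h_e,i_e;D_e}(\cdot,\cdot\,;u_{D_e})$ can be chosen free of $u_{D_e}$.
\end{assumption}

\begin{definition}[PPITs -- Spanhel and Kurz \cite{Spanhel2019}]\label{defPpit}
Let $e\in E_j$ and $l\in\{h_e,i_e\}$.
If $j=2$, put $\pvc U_{l|D_e}:=U_{l|D_e}$.
If $j\ge3$, let $\bar e\in E_{j-1}$ be the endpoint of $e$ with $l\in\mathcal U_{\bar e}$.
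Its conditioned indices are $l$ and some $m$, and $D_e=D_{\bar e}\cup\{m\}$.\footnote{If $t$ is the node shared by the two endpoints of $e$, then $\mathcal U_t\subseteq D_e$ and both sets have $j-1$ elements. So $D_e=\mathcal U_t=D_{\bar e}\cup\{m\}$ for a conditioned index $m$ of $\bar e$. The other conditioned index is the element $l$ of $\mathcal U_{\bar e}\setminus D_e$.}
Put
\begin{equation}\label{eqPpit}
\pvc U_{l|D_e}:=\partial_2\pvc C_{l,m;D_{\bar e}}\big(\pvc U_{l|D_{\bar e}},\pvc U_{m|D_{\bar e}}\big),
\end{equation}
where $\pvc C_{l,m;D_{\bar e}}$ is the distribution function of $(\pvc U_{l|D_{\bar e}},\pvc U_{m|D_{\bar e}})$.
\end{definition}

The superscript refers to the partial vine copula, which is built from these bivariate copulas.
We abbreviate the two pairs attached to an edge $e\in\edges$ by
\[
Y_e:=\big(U_{h_e|D_e},U_{i_e|D_e}\big),\qquad
\pvc Y_e:=\big(\pvc U_{h_e|D_e},\pvc U_{i_e|D_e}\big).
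\]

\begin{theorem}[Stochastic interpretations -- Kurz and Spanhel \cite{Kurz2022}]\label{thmMain}
For any $d\ge3$, any $U_{1:d}$ and any R-vine on $d$ elements, each of the following conditions implies the other two.
\begin{enumerate}
\item[(i)] The simplifying assumption (Assumption~\ref{assSA}) holds.
\item[(ii)] $Y_e\perp U_{D_e}$ for all $e\in\edges$.
\item[(iii)] $\pvc Y_e\perp U_{D_e}$ for all $e\in\edges$.
\end{enumerate}
\end{theorem}

\section{The first violation of the simplifying assumption}\label{secFirst}

The hierarchical procedure of \cite[Section~6]{Kurz2022} tests the hypotheses in (iii) tree by tree and stops at the first rejection.
Stopping our induction early shows what the first false hypotheses mean.

\begin{corollary}[Agreement up to the first violation]\label{corFirst}
Let $T_j$ be the first tree with an edge that violates the condition in (ii) or the condition in (iii).
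Then $\pvc Y_e=Y_e$ for all edges of $T_2,\ldots,T_j$.
In particular, the edges of $T_j$ that violate (iii) are exactly those whose conditional copula is not constant.
\end{corollary}

Above that tree the two conditions can differ, so Theorem~\ref{thmMain} does not hold edge by edge.
The next example is a reduced variant of \cite[Example~1]{Kurz2022} and \cite[Example~4.2]{Spanhel2019}.

\begin{example}
Let $U_{1:3}$ have density $1+(1-2u_1)(1-2u_2)(1-2u_3)$, let $U_4\perp U_{1:3}$, and let $T_1$ be the path $1,2,3,4$.
The variables are pairwise independent, so $U_{1|2}=U_1$, $U_{3|2}=U_3$ and $\pvc U_{1|23}=U_1$.
At the edge $(1,3;2)$ both conditions fail, because $(U_1,U_3)$ is not independent of $U_2$.
At the edge $(1,4;23)$ the condition in (iii) fails, because $U_1$ is not independent of $U_{2:3}$.
The condition in (ii) holds there, because $U_{1|23}\perp U_{2:3}$ and $U_{4|23}=U_4\perp U_{1:3}$.
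\end{example}

\section{Conclusion}\label{secConclusion}

PPITs and CPITs agree in the second tree, and they continue to agree as long as their common pairs are independent of the conditioning vectors.
Thus neither (ii) nor (iii) can fail before the other does.
This is all that their equivalence requires, and no uniqueness property of the PPITs is involved.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

\subsection{Proof of Theorem~\ref{thmMain}}\label{appMain}

We use two textbook properties of the quantile function $H^{-1}(v):=\inf\{x:H(x)\ge v\}$ of a distribution function $H$.
First, $H^{-1}(v)\le x$ if and only if $v\le H(x)$.
Second, $H^{-1}(H(X))=X$ almost surely if $X\sim H$, because the countably many intervals on which $H$ is flat carry no mass beyond their left endpoints.

\begin{lemma}\label{lemStep}
Let $V:=U_{A|\Z}$ and $W:=U_{B|\Z}$. If $(V,W)\perp\Z$, then $U_{V|W}=U_{A|(B,\Z)}$.
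\end{lemma}

\begin{proof}
Conditionally on $\Z$, the second property gives $A=F_{A|\Z}^{-1}(V|\Z)$ and $B=F_{B|\Z}^{-1}(W|\Z)$.
Hence, up to null sets, $\{A\le a\}=\{V\le F_{A|\Z}(a|\Z)\}$, and $(B,\Z)$ and $(W,\Z)$ generate the same $\sigma$-field.
Since $(V,W)\perp\Z$, the law of $V$ given $(W,\Z)$ is its law given $W$.
So, for each $a$,
\[
F_{A|(B,\Z)}(a|B,\Z)
=\Prob\big(V\le F_{A|\Z}(a|\Z)\,\big|\,W,\Z\big)
=F_{V|W}\big(F_{A|\Z}(a|\Z)\,\big|\,W\big).
\]
Outside one null set, the outer terms agree for all rational $a$, and then for all $a$ by right-continuity.
Take $a=A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
By Definition~\ref{defCpit}, the conditional copula at $e$ is the law of $Y_e$ given $U_{D_e}=u_{D_e}$.
It can be chosen free of $u_{D_e}$ exactly when $Y_e\perp U_{D_e}$.
Thus (i) and (ii) are equivalent.

Now assume that (ii) \emph{or} (iii) holds.
It suffices to show that
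\begin{equation}\label{eqClaim}
\pvc Y_e=Y_e\qquad\text{for all }e\in\edges,
\end{equation}
because (ii) and (iii) are then the same statement.
In $T_2$, \eqref{eqClaim} holds by definition.
Let $j\ge3$ and suppose that it holds in $T_{j-1}$.
Take $e\in E_j$ and $l\in\{h_e,i_e\}$, and let $\bar e$ and $m$ be as in Definition~\ref{defPpit}.
At $\bar e$ the PPITs and the CPITs form the same pair,
\[
(V,W):=\big(\pvc U_{l|D_{\bar e}},\pvc U_{m|D_{\bar e}}\big)=\big(U_{l|D_{\bar e}},U_{m|D_{\bar e}}\big).
\]
Therefore $(V,W)\perp U_{D_{\bar e}}$, whichever of (ii) and (iii) was assumed.
It follows that
\[
\pvc U_{l|D_e}=U_{V|W}=U_{l|D_e},
\]
where the first equality is \eqref{eqPpit} with \eqref{eqH}, and the second is Lemma~\ref{lemStep} for $(A,B,\Z)=(U_l,U_m,U_{D_{\bar e}})$.
So \eqref{eqClaim} holds in $T_j$.
\end{proof}

\subsection{Proof of Corollary~\ref{corFirst}}

To establish \eqref{eqClaim} in $T_2,\ldots,T_j$, the induction in Appendix~\ref{appMain} uses independence only at edges of $T_2,\ldots,T_{j-1}$.
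There it holds by the choice of $j$.
At each edge of $T_j$ the conditions in (ii) and (iii) therefore coincide, and the former says that the conditional copula is constant. \qed

\end{document}
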